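# Optimal Worst-case Bounds for Cache on $M^{th}$ Request Insertion Policies with Aging Counters under Elastic Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

When storage and bandwidth are billed by use, a cache can save money by storing an object only once its request counter reaches some $M\ge2$. Carlsson and Eager proved that their policies of this kind have best competitive ratio $M+1$. Let $R$ be the cost of a miss, measured in units of storage time. We (i) determine exactly which competitive ratios and additive constants are achievable, by deterministic and by randomized eviction, for a family of counters that lose value during inter-request gaps longer than a window $W\ge R$; (ii) show that the usual resetting counter has optimal deterministic ratio $(M+1+\sqrt{(M-1)^2+4})/2<M+1$, with no additive constant; and (iii) show that a decrementing counter has optimal deterministic ratio $(3+\sqrt5)/2$ for every $M$, with a necessary additive cost of $(M-2)R$ per object. With additive cost below $(M-1)R$, slower decrements bring the ratio exponentially close to $2$, or to $e/(e-1)$ with randomization against an oblivious adversary. For i.i.d. inter-request times, every deterministic bound can be attained at no greater steady-state cost than the earlier single-window policy with threshold $R$. For Poisson requests, a fixed-timer policy attains the optimal peak cost ratio $e/(e-1)$ for every $M$.

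**Keywords:** Caching, Competitive analysis, Selective insertion, Ski rental

## 1 Introduction

A content provider that rents elastic cache space pays for the time each object is stored and for each retrieval from the origin. Many objects are requested too rarely to be worth storing. *Cache on $M^{th}$ request* policies keep them out by counting requests before making an insertion.

Carlsson and Eager [1] analyzed such policies under Time-to-Live (TTL) eviction. Their *single-window on $M^{th}$* policy uses one threshold $T$ both to reset the counter and to evict. They proved that its best competitive ratio is $M+1$, attained when $T$ equals the break-even time $R$. They proved the same for *always on $M^{th}$*, and obtained ratio $3$ for *dual-window on $2^{nd}$*. Their worst-case request patterns repeat indefinitely, so allowing an additive constant does not reduce these ratios.

Without an insertion filter, the optimal ratios are those of ski rental: $2$ for deterministic policies and $e/(e-1)$ for randomized ones [2, 3]. The classical policies attaining them store every requested object. To our knowledge, $M+1$ has remained the best bound for cache on $M^{th}$ request insertion in this model.

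In this paper, we first find the exact worst-case price of selective insertion. We let the counter outlive the cached copy, and let it age by a given schedule during long gaps between requests. For each schedule and each window $W\ge R$, Theorem 4.2 gives a necessary and sufficient condition for a pair of competitive ratio and additive constant to be achievable. The lower bound allows eviction to depend on the whole history and holds for every finite window. The upper bound needs only a finite table of timers. Table 1 lists some consequences. In particular, the growth of the ratio with $M$ comes from resetting the counter. If the counter is decremented instead, $M$ affects only a one-time cost per object.

**Table 1.** Optimal ratios, deterministic / randomized. The first row gives the previous bounds.

| Counter | $M=2$ | $M=3$ | $M=4$ | Additive cost |
|---|---|---|---|---|
| Policies of [1] | 3 | 4 | 5 | $0$ |
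| Always on $M^{th}$ | 3 / 2.541 | 4 / 3.528 | 5 / 4.521 | $0$ |
| Reset | 2.618 / 2.310 | 3.414 / 3.199 | 4.303 / 4.144 | $0$ |
| Decrement, $K=1$ | 2.618 / 2.310 | same | same | $(M-2)R$ |
| Decrement, $K=2$ | 2.191 / 1.806 | same | same | $<(M-1)R$ |
| Decrement, $K=4$ | 2.035 / 1.614 | same | same | $<(M-1)R$ |

Second, we show that the deterministic gains require no sacrifice in steady state. For every i.i.d. inter-request distribution, one adaptive policy with the optimal worst-case guarantee is also optimal among policies with the same counter and timers at most $W$. Finally, for Poisson requests we give a fixed-timer policy whose largest cost ratio over all request rates is exactly $e/(e-1)$. For single-window on $M^{th}$ with $T=R$, this peak grows without bound in $M$.

Sections 2 and 3 define the model and policies. Section 4 proves the worst-case bounds. Sections 5 and 6 treat general i.i.d. and Poisson requests, respectively. Section 7 discusses related work, and Section 8 concludes.

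## 2 System Model

We use the cost model of [1]. Costs add over objects, so we consider one object, initially uncached. Storage costs $1$ per time unit and a miss costs $R$. We rescale time and cost so that $R=1$.

A request sequence $\mathcal A$ has $N$ requests, separated by *gaps* $a_2,\dots,a_N>0$. The object can enter the cache only when requested. After request $i$, an online policy sets a timer $T_i\in[0,\infty]$, and evicts the object if the timer expires before the next request. Setting $T_i=0$ means that the object is not stored. Since nothing is observed between requests, timers describe every online eviction rule. A gap $a$ under timer $t$ costs
$$g(t,a)=\min[t,a]+\mathbf 1\{a>t\},$$
and the total cost is
$$C=1+\sum_{i=2}^N g(T_{i-1},a_i)+T_N. \tag{1}$$

A policy is *$(c,\alpha)$-competitive* if
$$E[C]\le c\,C_{opt}+\alpha\quad\text{for every }\mathcal A,$$
where $C_{opt}$ is the optimal offline cost. The offline policy is not subject to any insertion rule. The sequence is fixed independently of the policy's random choices, that is, the adversary is oblivious. The bounds in [1] have $\alpha=0$.

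## 3 Insertion policies

Fix an integer $M\ge2$ and a finite window $W>0$. A gap is *short* if it is at most $W$, and *long* otherwise. An *aging schedule* is a sequence of integers $0=D_0\le D_1\le D_2\le\cdots$ that is eventually equal to $M-1$.

The counter is $1$ at the first request and is updated at each later request. A short gap raises it by one, up to $M$. The $j^{th}$ consecutive long gap lowers it by $D_j-D_{j-1}$, but not below $1$. The counter therefore depends only on the gaps.

A policy is **admissible** if it never inserts the object while the counter is below $M$. Formally, $T_i=0$ whenever request $i$ is a miss and leaves the counter below $M$. All other timers are unrestricted. The first two classes below are instances of this definition.

- **Reset on $M^{th}$ ($M,W$):** Here $D_j=M-1$ for all $j\ge1$. Single-window on $M^{th}$ [1] is the policy with constant timer $T=W$. Dual-window on $2^{nd}$ [1] has $M=2$ and a constant timer $T\ge W$.

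- **Decrement on $M^{th}$ ($M,W,K$):** Here $D_j=\min[M-1,\lfloor j/K\rfloor]$ for an integer $K\ge1$. Every $K^{th}$ consecutive long gap lowers the counter by one.

- **Always on $M^{th}$ ($M$):** This class has no window, and its count restarts at each eviction. A positive timer is allowed only at a hit, or at a miss whose position among all misses is a multiple of $M$. The version in [1] uses a constant timer.

## 4 Worst case bounds

### 4.1 Offline optimal lower bound

The offline policy either stores the object throughout a gap or pays for a miss. As shown in [1],
$$C_{opt}=1+\sum_{i=2}^N\min[a_i,1]. \tag{2}$$

### 4.2 A single gap

We treat deterministic and randomized policies together. Put $c_0=2$ in the deterministic case and $c_0=e/(e-1)$ in the randomized case.

Suppose that a policy aiming at ratio $c>1$ has a credit $b\ge0$ to spend on the next gap. We ask how short its timer can be. For $0\le b\le1$, define
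$$\theta(b)=\begin{cases}\dfrac{1-b}{c-1}&\text{(deterministic)},\\[2mm] \ln\dfrac{c}{c-1+b}&\text{(randomized)},\end{cases}\qquad\quad \tau(b)=c\,\theta(b)+b-1 .$$
In the deterministic case, let $Z_b$ be the constant timer $\theta(b)$. In the randomized case, let $Z_b\in[0,\theta(b)]$ have
$$P(Z_b>t)=c-(c-1+b)e^t,\qquad 0\le t\le\theta(b).$$
For $b>1$, put $\theta(b)=\tau(b)=Z_b=0$.

The next lemma is a ski-rental calculation. For $b=0$ it is the known robustness–consistency trade-off [4, 5, 6].

**Lemma 4.1.** *Let $c>1$ and $b\ge0$.*

*(i) $E[Z_b]=\tau(b)$, and $E[g(Z_b,a)]\le\min[b,1]+c\min[a,\theta(b)]$ for all $a>0$, with equality in the randomized case.*

*(ii) If a timer $T$ (a constant, in the deterministic case) satisfies $E[g(T,a)]\le b+ca$ for all $a>0$, then $E[T]\ge\tau(b)$.*

*Proof.* Both claims are immediate for $b\ge1$, so let $b<1$ and write $\theta=\theta(b)$.

Deterministic case: Here $\tau(b)=\theta$. The cost is $a$ if $a\le\theta$, and $1+\theta=b+c\theta$ otherwise. This proves (i). For (ii) we may assume $T<\infty$. Letting $a\downarrow T$ gives $1+T\le b+cT$, so $T\ge\theta$.

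Randomized case: On $[0,\theta]$, let
$$y(a)=E[\min[Z_b,a]]=ca-(c-1+b)(e^a-1).$$
Then $E[Z_b]=y(\theta)=\tau(b)$. The expected cost is $y(a)+1-y'(a)=b+ca$ for $a\le\theta$, and $1+\tau(b)=b+c\theta$ for $a>\theta$. This proves (i).

For (ii), the function $Y(a)=E[\min[T,a]]$ is absolutely continuous, with $Y'(a)=P(T\ge a)$ almost everywhere. The hypothesis gives $Y+1-Y'\le y+1-y'$ almost everywhere on $(0,\theta)$. Hence $e^{-a}(Y(a)-y(a))$ is nondecreasing there. It vanishes at $0$, so $E[T]\ge Y(\theta)\ge y(\theta)$. ∎

A very long gap costs $1+\tau(b)$ in expectation, against an allowance of $c$. It therefore changes the credit to
$$\Phi(b)=b+c-1-\tau(b).$$

The function $\tau$ is continuous and nonincreasing in both $b$ and $c$. This is clear in the deterministic case. In the randomized case, its partial derivatives for $b<1$ are $1-e^\theta$ and $1+\theta-e^\theta$. Thus $\Phi$ is continuous and strictly increasing in both variables. Also $\Phi(0)=c(1-\theta(0))$, so
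$$\Phi(0)\ge0\iff\theta(0)\le1\iff c\ge c_0, \tag{3}$$
with equality exactly at $c=c_0$. For $c\ge c_0$, define $b_j=b_j(c)$ by
$$b_0=0,\qquad b_{j+1}=\Phi(b_j). \tag{4}$$
The increments $b_{j+1}-b_j=c-1-\tau(b_j)$ are nonnegative and nondecreasing in $j$. For $j\ge1$, the function $b_j(c)$ is continuous, strictly increasing and unbounded, with $b_j(c_0)=0$.

### 4.3 General aging schedules

The **graded policy** for ratio $c$ sets timer $0$ whenever the counter is below $M$. When the counter equals $M$, it sets timer $Z_{b_j}$, where $j\ge0$ is the number of consecutive long gaps immediately preceding the request. This policy is admissible. Since the counter is below $M$ once $D_j\ge1$, it uses only finitely many timer distributions.

**Theorem 4.2.** *Fix $M\ge2$, an aging schedule, and a window $W\ge1$. In both the deterministic and the randomized case, an admissible $(c,\alpha)$-competitive policy exists if and only if*
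$$c>c_0,\qquad b_j(c)\ge D_j\ \text{ for all }j\ge1,\qquad \alpha\ge M-1-b_1(c). \tag{5}$$
*When (5) holds, the graded policy is $(c,\alpha)$-competitive. Condition (5) is also necessary when $0<W<1$.*

*Proof.* **Sufficiency.** After a request, let $n$ be the counter and let $j$ be the current number of consecutive long gaps. Let $n^*$ be the counter just before those $j$ gaps, so that $n=\max[1,n^*-D_j]$. Define the potential
$$\phi=\min[M-1,\;M-n^*+b_j].$$
It lies in $[0,M-1]$ and equals $M-1$ at the first request. Let $T$ be the graded timer, $a$ the next gap, and $\phi'$ the next potential. We claim that
$$E[g(T,a)]+\phi'-\phi\le c\min[a,1]. \tag{6}$$

Case $a>W$: The right side is $c$. The expected cost is at most $1+\tau(b_j)$, and
$$\phi'-\phi\le b_{j+1}-b_j=c-1-\tau(b_j).$$

Case $a\le W$ and $n=M$: Here $n^*=M$, so $\phi\ge\min[1,b_j]$, while $\phi'=0$. The claim follows from Lemma 4.1(i), since $\theta(b_j)\le\theta(0)\le1$.

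Case $a\le W$ and $n<M$: The cost is $1$ and $\phi'=M-n-1$. Their sum is
$$M-n=\min[M-1,\;M-n^*+D_j],$$
which is at most $\phi$ because $D_j\le b_j$.

Summing (6), and using (1), (2) and $E[T_N]\le\tau(0)$, we obtain
$$E[C]\le 1+c(C_{opt}-1)+(M-1)+\tau(0)=c\,C_{opt}+M-1-b_1 .$$

**Necessity.** Let $W>0$, and consider any admissible $(c,\alpha)$-competitive policy. We may assume $c>1$. Otherwise we could raise $c$ to a value in $(1,c_0)$, which the argument below excludes.

For a sequence $\mathcal A$, let $T_{\mathcal A}$ be the final timer and let $C^-(\mathcal A)$ be the cost (1) without its final term. Define
$$B(\mathcal A)=c\,C_{opt}(\mathcal A)+\alpha-E[C^-(\mathcal A)].$$
Competitiveness gives $B(\mathcal A)\ge E[T_{\mathcal A}]\ge0$. In particular, every timer has finite mean. Let $\beta=\inf_{\mathcal A}B(\mathcal A)$ and $u(\mathcal A)=B(\mathcal A)-\beta\ge0$. Appending a gap $a$ gives
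$$u(\mathcal A,a)=u(\mathcal A)+c\min[a,1]-E[g(T_{\mathcal A},a)]. \tag{7}$$
The left side is nonnegative for every $a$. Lemma 4.1(ii) therefore yields
$$E[T_{\mathcal A}]\ge\tau(u(\mathcal A))\quad\text{for every }\mathcal A. \tag{8}$$

We first bound $\alpha$. By (8), $B(\mathcal A)\ge\tau(u(\mathcal A))$. Taking sequences with $u(\mathcal A)\to0$ gives $\beta\ge\tau(0)$. On the other hand, the first $M$ requests are always misses. Letting their gaps tend to zero gives $\beta\le c+\alpha-M$. Thus
$$\alpha\ge M-c+\tau(0)=M-1-\Phi(0).$$

Next, fix $j\ge1$ and $0<\epsilon<\min[W,1]$. By (7) and (8), any sequence can be extended by a sufficiently large gap $a>\max[W,1]$ so that

- the new request is a miss with probability at least $1-\epsilon$, and
- the new value of $u$ is at most $\Phi(u)+\epsilon$.

Start from a sequence with $u\le\epsilon$, and make $j$ such extensions. Call the resulting value $u_j$. The counter is now at most $M-D_j$.

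Append $D_j$ further gaps of length $\epsilon$. If the last long gap ended in a miss, admissibility forces all $D_j$ new requests to be misses. Since $u$ remains nonnegative,
$$0\le u_j+c\epsilon D_j-(1-\epsilon)D_j. \tag{9}$$

For $j=1$, letting $\epsilon\to0$ gives $\Phi(0)\ge D_1\ge0$. So $c\ge c_0$ by (3), and (4) is defined. For general $j$, continuity and monotonicity of $\Phi$ give $\limsup_{\epsilon\to0}u_j\le b_j$, and (9) gives $b_j\ge D_j$. Finally, $c\ne c_0$, because $b_j(c_0)=0$ while $D_j$ is eventually positive.

All gaps were chosen using only the distributions of the timers, so the adversary is oblivious. ∎

### 4.4 Reset on $M^{th}$ ($M,W$)

**Corollary 4.3.** *For $M\ge2$ and $W\ge1$, the best deterministic competitive ratio of reset on $M^{th}$ is*
$$c=\frac{M+1+\sqrt{(M-1)^2+4}}{2}<M+\frac1{M-1},$$
*attained with the constant timer $1/(c-1)$. The best randomized ratio is the unique $c>e/(e-1)$ with*
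$$c\Big(1-\ln\frac{c}{c-1}\Big)=M-1,$$
*and is less than $M+\frac1{2(M-1)}$. Both ratios are attained with $\alpha=0$. No additive constant or other finite window improves them.*

*Proof.* Since $b_j$ is nondecreasing in $j$, the condition on $c$ in (5) reduces to $b_1(c)\ge M-1$. The least such $c$ satisfies $c=M+\tau(0)$ and permits $\alpha=0$. The counter equals $M$ only after a short gap, so the graded policy uses only $Z_0$.

In the deterministic case, $\tau(0)=1/(c-1)$. In the randomized case,
$$\tau(0)=c\ln\frac c{c-1}-1=\sum_{k\ge1}\frac{c^{-k}}{k+1}<\frac1{2(c-1)}.$$
The formulas follow, as do the inequalities because $c>M$. ∎

The optimal timer is shorter than the window, whereas the window-based policies of [1] have $W\le T$. By the last condition in (5), these ratios are also the best ones with $\alpha=0$ for every aging schedule. Any further improvement thus needs an additive constant.

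### 4.5 Decrement on $M^{th}$ ($M,W,K$)

**Corollary 4.4.** *For $M\ge2$ and $W\ge1$, and allowing an additive constant, the best competitive ratio of decrement on $M^{th}$ is the solution $\gamma_K$ of $b_K(c)=1$. It does not depend on $M$. The least additive constant at this ratio is $M-1-b_1(\gamma_K)<M-1$.*

*For $K=1$, this constant is $M-2$, and the ratio is $(3+\sqrt5)/2$ (deterministic) or approximately $2.310$ (randomized). As $K\to\infty$,*
$$\gamma_K=2+\Theta(2^{-K})\ \text{ (deterministic)},\qquad \gamma_K=\frac e{e-1}+\Theta(e^{-K})\ \text{ (randomized)}.$$

*Proof.* Since $D_K=1$, condition (5) requires $b_K\ge1$. Conversely, the increments of $b_j$ are nonnegative and nondecreasing, so $b_K\ge1$ implies $b_j\ge\lfloor j/K\rfloor b_K\ge D_j$. For $K=1$, the equation is that of Corollary 4.3 with $M=2$. The convergence rates are proved in Appendix A.1. ∎

### 4.6 Always on $M^{th}$ ($M$)

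If the count restarts at every eviction, only randomization improves on [1].

**Theorem 4.5.** *For $M\ge2$ and arbitrary online timers, the best competitive ratio of always on $M^{th}$ is $M+1$ for deterministic policies and $1/(1-e^{-1/M})$ for randomized policies. Both are attained with $\alpha=0$, and no additive constant improves them.*

The proof is in Appendix A.2.

## 5 Steady-state: Insertion Policies

Now let the gaps be i.i.d., with an arbitrary distribution function $F$ on $(0,\infty)$. We measure cost per request. When the mean gap is finite, dividing by it gives cost per time unit. Let
$$G(t)=E[g(t,a)]=\int_0^t(1-F(x))\,dx+1-F(t),\qquad G^*=\inf_{0\le t\le W}G(t).$$

Let $J$ be the first index with $D_J=M-1$. The pair $(n,\min[j,J])$ from the proof of Theorem 4.2 is a finite Markov chain. It has one recurrent class, since every state leads to $(M,0)$ if $F(W)>0$, and to $(1,J)$ otherwise. Let $\pi$ be the stationary probability that $n=M$.

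**Theorem 5.1.** *Fix $M\ge2$, an aging schedule and $W\ge1$, and let $(c,\alpha)$ satisfy (5) in the deterministic case. There is a deterministic admissible policy, with timers at most $W$ and no knowledge of $F$, that is $(c,\alpha)$-competitive on all sequences and, for every $F$, satisfies*
$$\lim_{N\to\infty}C/N=1-\pi+\pi G^*\quad\text{almost surely}. \tag{10}$$
*Every admissible policy with timers at most $W$, even one that is randomized and knows $F$, almost surely has $\liminf C/N$ at least this large. This includes single-window on $M^{th}$ with any threshold $T\le W$.*

*Proof.* **Lower bound.** With timers at most $W$, a hit requires a positive timer followed by a short gap. By induction, the timer is therefore $0$ whenever the counter is below $M$. Given the past, the next gap costs $1$ in that case, and at least $G^*$ in expectation otherwise. The strong law for bounded martingale differences gives the bound.

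Single-window on $M^{th}$ with $T\le W$ inserts only after $M-1$ consecutive short gaps, so it is admissible.

**Two component policies.** The *learning policy* sets timer $0$ when the counter is below $M$. Otherwise it uses the least minimizer $t_i\in[0,W]$ of the average of $g(t,\cdot)$ over the gaps seen so far. The minimum is attained at $0$ or at an observed gap. By the Glivenko–Cantelli theorem and the formula for $G$, these averages converge to $G$ uniformly on $[0,W]$, almost surely. Thus $G(t_i)\to G^*$, and the same strong law shows that this policy satisfies (10).

Let $X_N$ and $Y_N$ be the values of
$$\sum_{i=2}^N\big(c\min[a_i,1]-g(T_{i-1},a_i)\big)$$
under the graded and learning policies, respectively. The graded timer is a function of the Markov state, so $X_N/N$ converges almost surely to a constant $\sigma$. Also $Y_N/N$ converges to a constant $\delta$. The lower bound, applied to the graded policy, gives $\delta\ge\sigma$.

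We claim that $\sigma>0$. Since $\phi$ is bounded, $\sigma$ is the long-run average of the nonnegative slack in (6).

- If $F(W)<1$, a long gap that follows $J$ long gaps occurs with positive frequency. It has cost $1$ and $\phi=\phi'=M-1$, so its slack is $c-1$.
- If $F(W)=1$, then from request $M$ onward $\phi=0$ and the timer is $\theta(0)<1$. The slack is $(c-1)a$ for $a\le\theta(0)$, and $c(\min[a,1]-\theta(0))$ otherwise. Both are positive.

**Combined policy.** The combined policy tracks the reserve
$$s_i=M-1-\phi_i+\sum_{l=2}^i\big(c\min[a_l,1]-g(T_{l-1},a_l)\big),$$
where $\phi_i$ is the potential after request $i$. Thus $s_1=0$. Epoch $k\ge0$ consists of the requests $2^k\le i<2^{k+1}$. In each epoch, the policy uses the learning timers until the first request with $s_i<M+W$. From that request to the end of the epoch, it uses the graded timers. Both components depend only on the gaps, so switching does not affect them.

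By (6), a graded timer never decreases the reserve. A learning timer decreases it by at most $(W+1)+(M-1)=M+W$. Hence $s_i\ge0$ on every sequence. Moreover $T_N-s_N\le\tau(0)$, whichever component set $T_N$. By (1) and (2),
$$C=c\,C_{opt}+M-c+T_N-s_N-\phi_N\le c\,C_{opt}+M-1-b_1 .$$
So the policy is $(c,\alpha)$-competitive.

Almost surely, uniformly over $2^k\le i\le i'\le2^{k+1}$,
$$X_{i'}-X_i=\sigma(i'-i)+o(2^k),\qquad Y_{i'}-Y_i=\delta(i'-i)+o(2^k).$$
An epoch contains at most one segment of each component, so the reserve after epoch $k$ is at least $\sigma2^k-o(2^k)$. The learning timers can lower it by only $o(2^k)$ during epoch $k+1$. Since $\sigma>0$, the policy eventually uses only learning timers, and (10) follows. ∎

## 6 Results for Poisson requests

The policy of Theorem 5.1 records past gaps. We now show that a counter and one fixed timer suffice to minimize the peak cost ratio under Poisson requests of unknown rate $\lambda$.

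Consider decrement on $M^{th}$ with $K=1$ and constant timer $T=(\sqrt5-1)/2$. This is the deterministic graded policy for $c=(3+\sqrt5)/2$. It is $(c,M-2)$-competitive for every $W\ge1$, which leaves us free to tune $W$.

**Theorem 6.1.** *For every $M\ge2$ there is a window $W_M\in(2.37,2.47)$ for which this policy's steady-state cost is at most $e/(e-1)$ times the offline cost, at every Poisson rate $\lambda>0$. No online policy has a smaller ratio of expected costs at $\lambda=1$.*

*Proof.* For exponential gaps, the offline cost per time unit is $1-e^{-\lambda}$, and
$$\lambda G(t)=\lambda+(1-\lambda)(1-e^{-\lambda t}).$$
At $\lambda=1$ every timer has $G(t)=1$. This gives the lower bound, which also appears in [1].

The counter is a birth–death chain that moves down with probability $e^{-\lambda W}$ and up otherwise, staying within $\{1,\dots,M\}$. Therefore
$$\frac1\pi=\sum_{i=0}^{M-1}r^i,\qquad r=\frac1{e^{\lambda W}-1}. \tag{11}$$
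The policy's cost per time unit is $\lambda+(1-\lambda)h(\lambda)$, where $h(\lambda)=\pi\,(1-e^{-\lambda T})$.

Let $Z$ be the classical random timer [3], with $P(Z\le t)=(e^t-1)/(e-1)$ on $[0,1]$, and put $H(\lambda)=1-E[e^{-\lambda Z}]$. The equality in Lemma 4.1(i), with $b=0$ and $c=e/(e-1)$, gives
$$\lambda+(1-\lambda)H(\lambda)=\frac e{e-1}(1-e^{-\lambda}).$$
It therefore suffices to show that
$$h(\lambda)\le H(\lambda)\ \text{ for }\lambda\le1,\qquad h(\lambda)\ge H(\lambda)\ \text{ for }\lambda\ge1. \tag{12}$$

Choose $W_M$ so that $h(1)=H(1)=(e-2)/(e-1)$. Equivalently, at $\lambda=1$ we require $\pi=\kappa$, where
$$\kappa=\frac{e-2}{(e-1)(1-e^{-T})}\approx0.90678 .$$
By (11), $W_M$ exists, is unique, and increases with $M$. It starts at $W_2=\ln\frac1{1-\kappa}\approx2.373$ and tends to $\ln\frac{2-\kappa}{1-\kappa}\approx2.462$.

Case $M=2$: Here $h(\lambda)=(1-e^{-\lambda W_2})(1-e^{-\lambda T})$. Hence
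$$\frac{e^{\lambda T}}{\lambda}\big(h(\lambda)-H(\lambda)\big)=\int_0^\infty e^{\lambda(T-t)}\psi(t)\,dt,$$
where
$$\psi(t)=P(Z\le t)-\mathbf 1\{t\ge T\}-\mathbf 1\{W_2\le t<W_2+T\}.$$
The function $\psi$ has bounded support. It is nonnegative for $t<T$ and nonpositive for $t\ge T$. The integral is thus nondecreasing in $\lambda$. It vanishes at $\lambda=1$, which proves (12).

Case $M>2$: Write $\pi_M$ and $r_M$ for the quantities in (11) with window $W_M$. Then
$$\frac{1/\pi_M-1}{1/\pi_2-1}=\frac{e^{\lambda W_2}-1}{e^{\lambda W_M}-1}\cdot\sum_{i=0}^{M-2}r_M^i .$$
The sum is nonincreasing in $\lambda$. So is the first factor: its logarithmic derivative is $(f(\lambda W_2)-f(\lambda W_M))/\lambda$, where $f(x)=x/(1-e^{-x})$ is increasing. The product equals $1$ at $\lambda=1$. Thus $\pi_M\le\pi_2$ for $\lambda\le1$ and $\pi_M\ge\pi_2$ for $\lambda\ge1$. Now (12) follows from the case $M=2$. ∎

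For comparison, single-window on $M^{th}$ with threshold $1$ has the same cost formula with $h(\lambda)=(1-e^{-\lambda})^M$. Its peak ratio is only slightly above $e/(e-1)$ for $M=2$ [1]. In general, taking $\lambda=\ln M$ gives $h\le1/e$, so its peak is at least $(1-1/e)\ln M$.

Under both policies, $h$ is the fraction of time that the object is stored, and it is $\Theta(\lambda^M)$ as $\lambda\to0$. The new policy thus filters rare objects to the same order. Its leading constant $TW_M^{M-1}$ is larger, so unlike the policy of Theorem 5.1 it costs more than single-window on $M^{th}$ at some rates.

## 7 Related work

The closest work is Carlsson and Eager [1], from which we take the cost model, the offline cost, and the resetting and always-on counters. The same authors allow separate counting windows and cache lifetimes in an average-case analysis, with the count restarting after eviction [7]. Elastic caches have also been studied through adaptive TTLs [8] and through ski rental [9]. To our knowledge, these works give no competitive bounds under an $M^{th}$ request insertion rule.

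The mechanisms we analyze are familiar in cache design. Request metadata is kept separately from cached data in $k$-LRU [10] and f-TTL [11]. Counters are aged in the TinyLFU admission filter [12] and decremented in CLOCK-like replacement policies [13]. Our contribution is the exact worst-case cost of such counters in the elastic model, together with the optimal timers.

Our single-gap tools come from ski rental [2, 3]. The timers $Z_0$ are continuous versions of those that Purohit et al. [4] use when a long season is predicted. Their optimality for one season was shown in [5, 6]. Distributions with an atom at zero followed by an exponential density, like $Z_b$, appear in Antoniadis et al. [14]. Theorem 4.2 concerns a sequence of gaps coupled by a counter, where savings on long gaps must pay for misses that the counter forces later.

Finally, adapting a ski-rental threshold to observed statistics goes back to [3]. Guarding an optimistic rule with a safe one, as we do in Theorem 5.1, is an idea found in Mahdian et al. [15] and in conservative bandits [16]. Daniely and Mansour [17] and Harada et al. [18] combine competitive and regret guarantees in settings without an insertion constraint.

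## 8 Conclusions

We have characterized all worst-case guarantees achievable by cache on $M^{th}$ request insertion with an aging counter and a window $W\ge R$. A timer shorter than the window already improves on $M+1$, with no additive constant. Decrementing the counter makes the ratio independent of $M$, at a one-time cost per object that we determine exactly. A simple choice is $K=1$, $T\approx0.618R$ and $W=W_MR\approx2.4R$. It has ratio $(3+\sqrt5)/2$ with additive cost $(M-2)R$, and the optimal peak ratio under Poisson requests. We have not evaluated these policies on traces, where the one-time cost may matter for short-lived objects.

## A Additional worst-case proofs

### A.1 Convergence rates in Corollary 4.4

Let $c=\gamma_K$, $\rho=c/(c-1)$ and $\rho_0=c_0/(c_0-1)$. Thus $\rho_0$ is $2$ in the deterministic case and $e$ in the randomized case. Since $b_1(3)>1$, we have $c_0<c<3$ and $3/2<\rho<\rho_0$. Also $0<b_1<\dots<b_K=1$.

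For $0\le b\le1$,
$$\Phi(b)=\begin{cases}b_1+\rho b&\text{(deterministic)},\\ b_1+c\ln\!\big(1+\frac b{c-1}\big)&\text{(randomized)}.\end{cases}$$
Recall that $x/(1+x/2)\le\ln(1+x)\le x$ for $x\ge0$. In both cases, for $0<b\le1$, we obtain
$$\Phi(b)\le b_1+\rho b,\qquad \frac1{\Phi(b)}-\frac12\le\frac1{\rho b}+\frac1{2c}-\frac12=\frac1\rho\Big(\frac1b-\frac12\Big).$$
Iterating the first inequality gives $1\le2b_1\rho^K$. Iterating the second gives $1/2\le\rho^{1-K}/b_1$. Hence $b_1=\Theta(\rho^{-K})$.

As a function of $c\in[c_0,3]$, the quantity $b_1=c-1-\tau(0)$ is smooth, vanishes at $c_0$, and has derivative at least $1$. Therefore $c-c_0=\Theta(\rho^{-K})$, which is $O((2/3)^K)$. It follows that $\rho_0-\rho=O((2/3)^K)$, and so $\rho^K=\Theta(\rho_0^K)$. Thus $c-c_0=\Theta(\rho_0^{-K})$. ∎

### A.2 Proof of Theorem 4.5: Always on $M^{th}$

Call a request *eligible* if a positive timer is allowed there. Charge
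$$g_M(t,a)=\min[t,a]+M\cdot\mathbf 1\{a>t\}$$
to each gap that starts at an eligible request, and nothing to other gaps. Let $Q$ be the total charge. If $v$ gaps lead from an eligible request to a miss, the number of misses is between $Mv+1$ and $Mv+M$. Hence
$$Q\le C\le Q+M+T_N .$$

**Upper bounds.** The deterministic bound is that of [1]: the constant timer $1$ is $(M+1,0)$-competitive.

For the randomized bound, let $c=1/(1-e^{-1/M})$. At each eligible request, draw an independent timer with $P(T>t)=c-(c-1)e^{t/M}$ on $[0,1]$. Integration gives $E[g_M(T,a)]=c\min[a,1]$ and $E[T]=c-M$. Thus
$$E[C]\le c(C_{opt}-1)+M+(c-M)=c\,C_{opt}.$$

**Lower bounds.** Fix $0<\epsilon<1$. Use rounds consisting of $M-1$ gaps of length $\epsilon$ followed by one gap $a$. Let $t$ be the timer at the start of this last gap.

The round is charged at least $g_M(t,a)$. This is immediate if the last gap starts at an eligible request. Otherwise $t=0$ and $g_M(t,a)=M$. Any $M$ consecutive requests include an eligible one, so an earlier gap in the round leads from an eligible request to a miss, and is charged at least $M$.

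Against a deterministic policy, choose $a=t+\epsilon$, or $a=M+1$ if $t=\infty$. In each round, the ratio of charge to offline cost is then at least $(M+1)/(1+M\epsilon)$.

Against a randomized policy, draw each $a$ independently from the exponential distribution with mean $M$. Then $E[g_M(t,a)]=M$ for every $t\in[0,\infty]$. The expected offline cost of a round is at most $M\epsilon+M(1-e^{-1/M})$. A competitive guarantee for every sequence also holds in expectation over these sequences.

In both cases, letting the number of rounds tend to infinity and then $\epsilon\to0$ gives the stated bound. ∎
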